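# THE LIMITING REGRET OF LONG-CONTEXT UNIVERSAL DENOISING, WITH APPLICATIONS TO WINDOW SHAPE IN IMAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the denoising of an arbitrary bounded, real-valued signal of \(n\) samples, and ask how far a universal denoiser must fall behind the best sliding-window rule when the window is too large to be learned. The channel is known, memoryless and invertible, with Lipschitz log-likelihoods. The loss is continuous and vanishes on the diagonal, and the window is a dilated convex body containing \(m\) samples. When \((\log n)/m\) tends to a positive limit below the channel capacity, we determine the limiting minimax regret exactly. For sequences with the usual \(2k+1\) window, it is the larger of two single-letter expressions. For images it is the value of a variational problem, and it can depend on the shape of the window. For a symmetric window in \(d\) dimensions, it exceeds the lower bound given by i.i.d. signals by a factor of at most \(2^d\) times the packing density of the window. Rayleigh speckle under squared error approaches this factor as the dynamic range grows and \((\log n)/m\) then approaches capacity in ratio. In that limit a round window has \(\pi/\sqrt{12}\) times the regret of a square one of equal area.

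*Index Terms*—Universal denoising, sliding window denoiser, minimax regret, continuous memoryless channels, speckle, packing density.

## I. INTRODUCTION

A universal denoiser is usually judged against a genie who knows the clean signal and picks the best sliding-window rule for it. The genie can be matched if the window grows slowly enough. This was shown for finite alphabets in [3], for general outputs in [4], and for continuous amplitudes by Sivaramakrishnan and Weissman [1], [2]. The scheme of [1] is formulated for sequences and then applied, with square contexts, to images in Rayleigh speckle. For finite alphabets, [5] gives regret lower bounds of order \(c^k/\sqrt n\), and [6] studies adaptation to the window size. These results concern vanishing regret, and the geometry of the window plays no part in them.

A large window gives the genie a new ability: it can recognize from the noisy window where in the signal it is, and look up the answer. This becomes possible when the window carries about \(\log n\) nats. Thresholds of this kind appear in shotgun sequencing [7] and in memorization by diffusion models [8], most closely in the patch-based analysis of Hunt, Kamb and Ganguli [9]. Channel resolvability [10] likewise suggests that windows with fewer than \((\log n)/C\) samples can be learned, where \(C\) is the capacity. To our knowledge, the regret beyond that point has not been evaluated.

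In this paper we ask what that regret is, and whether it depends on the shape of the context or only on its size. We work under assumptions A1–A3 below, with convex windows of \(m\) samples and \((\log n)/m\to R\in(0,C)\). Let \(B(P)\) and \(I(P)\) be the single-letter Bayes loss and mutual information of an input law \(P\). Signals with i.i.d. samples force a regret of
\[
\beta(R)=\max\{B(P): I(P)\ge R\},
\]
and one might expect this to be the answer. It is the answer for one-sided windows on sequences. For the two-sided window of [1], the answer is
\[
\max\left\{\beta(R),\ \max_P\frac{2(C-R)\,B(P)}{3C-2R-I(P)}\right\}. \tag{1}
\]

The second term arises because the samples that make a window recognizable need not be the ones that carry the loss. An adversary can place hard-to-estimate spots on an informative background, spaced so that a window centered on one spot misses the others. In higher dimensions this is a packing problem. We give a variational formula for the regret in every dimension (Theorem 1) and solve it for sequences (Theorem 2). For symmetric windows we show that the packing density determines its largest possible ratio to \(\beta(R)\), and that the channel and loss used in the experiments of [1] approach this ratio (Theorems 3 and 4).

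The proof of Theorem 1 uses three known devices: random subsampling of a codebook [10], selection by estimated loss [6], [11], and threshold decoding [12].

## II. PROBLEM SETTING AND NOTATION

Fix \(d\ge1\) and \(a<b\). Let \(V=\{0,\dots,N-1\}^d\) and \(n=N^d\). The clean signal is an arbitrary \(\mathbf x\in[a,b]^V\). The noisy pixels \(Y_i\) are independent, with densities \(f_{x_i}\). Let \(\mathcal P\) be the set of probability laws on \([a,b]\), and put \(f_P=\int f_x\,dP(x)\). Logarithms are natural. We assume throughout:

- **A1.** The densities are positive on a common Borel set \(\mathcal Y\subset\mathbb R\) and vanish off it. On \(\mathcal Y\) we have \(|\log f_x(y)-\log f_{x'}(y)|\le H(y)|x-x'|\), where \(\sup_x\int H^2f_x<\infty\).
- **A2.** The map \(P\mapsto f_P\) from \(\mathcal P\) to \(L_1\) is injective.
- **A3.** The loss \(\Lambda:[a,b]^2\to[0,1]\) is continuous, and \(\Lambda(x,x)=0\).

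Additive Gaussian noise satisfies A1 and A2, and so does Rayleigh speckle with \(a>0\). The bound \(\Lambda\le 1\) is only a normalization.

A *shape* is a compact convex set \(K\subset\mathbb R^d\) of volume one that contains the origin. At scale \(\ell\) it gives the window \(W=\ell K\cap\mathbb Z^d\), with \(m=|W|\) pixels. Put \(V^\circ=\{i:i+W\subset V\}\).

A denoiser is a measurable map \(\hat X:\mathcal Y^V\to[a,b]^V\), and its loss is \(L_{\hat X}=\frac1n\sum_i\Lambda(x_i,\hat X(\mathbf Y)[i])\). As in [2], the genie minimizes the expected loss over measurable *window rules* \(g:\mathcal Y^W\to[a,b]\):
\[
D_W(\mathbf x)=\inf_g\frac1n\sum_{i\in V^\circ}E\,\Lambda\big(x_i,g(Y_{i+W})\big).
\]
We study the minimax regret
\[
\mathrm{Reg}_n=\inf_{\hat X}\sup_{\mathbf x}\big[E L_{\hat X}-D_W(\mathbf x)\big]
\]
when \(K\) is fixed and \(\ell\) grows with \(n\) so that
\[
(\log n)/m\to R\in(0,\infty). \tag{2}
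\]

For a measurable *symbol rule* \(h:\mathcal Y\to[a,b]\) and for \(Q\in\mathcal P\), define
\[
\psi_h(x)=\int\Lambda(x,h(y))f_x(y)\,dy,\qquad \psi_Q(x)=\int f_x\log\frac{f_x}{f_Q}.
\]
Let \(\Psi\) be the family of all these functions. The Bayes loss and the mutual information are
\[
B(P)=\inf_h\int\psi_h\,dP,\qquad I(P)=\min_Q\int\psi_Q\,dP. \tag{3}
\]

*Lemma 1:* The family \(\Psi\) is uniformly bounded, and the following hold.

(i) For some \(c<\infty\) and all \(x,x',Q\), we have \(\|f_x-f_{x'}\|_1\le c|x-x'|\) and \(\int f_x\log^2(f_x/f_Q)\le c\).

(ii) For each \(\eta>0\) there are finite sets \(\mathcal H\) and \(\mathcal Q\) such that restricting (3) to \(h\in\mathcal H\) and \(Q\in\mathcal Q\) raises each value by at most \(\eta\), for every \(P\).

(iii) For each \(\eta>0\) there is a finite set \(\Phi\) of bounded measurable functions such that every \(\psi\in\Psi\) has a \(\phi\in\Phi\) with \(\sup_x|\int\phi f_x-\psi(x)|\le\eta\).

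*Proof:* By A1,
\[
|f_x-f_{x'}|\le(f_x+f_{x'})H|x-x'|,\qquad |\log(f_x/f_Q)|\le(b-a)H.
\]
This gives (i) and the boundedness of \(\Psi\). The functions \(\psi_h\) are equicontinuous by (i) and A3. So are the \(\psi_Q\), since
\[
|\psi_Q(x)-\psi_Q(x')|\le|x-x'|\int\big[Hf_x+(b-a)H^2(f_x+f_{x'})\big].
\]
By the Arzelà–Ascoli theorem both families have finite nets in the supremum norm, which proves (ii).

For (iii) it now suffices to show that the functions \(x\mapsto\int\phi f_x\), with \(\phi\) bounded, are dense in \(C[a,b]\). A signed measure \(\nu\) annihilating them has total mass zero and satisfies \(\int f_x\,d\nu=0\) almost everywhere. Applying A2 to its normalized positive and negative parts gives \(\nu=0\). Density follows from the Hahn–Banach theorem. ∎

By (3) and (ii), \(B\) and \(I\) are concave and weakly continuous on the compact set \(\mathcal P\). Put
\[
C=\max_P I(P),\qquad \beta(v)=\max\{B(P):I(P)\ge v\},\quad 0\le v\le C.
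\]
The function \(\beta\) is nonnegative, nonincreasing and concave. It is also upper semicontinuous, hence continuous.

A *profile* is a measurable function \(\iota:\mathbb R^d\to[0,C]\) that is \(T\mathbb Z^d\)-periodic for some \(T>0\). It describes the information per pixel at the scale of the window. For a bounded periodic function \(u\), write \(\langle u\rangle\) for its mean and \(\bar u(t)=\int_Ku(t+z)\,dz\) for its window average, which is uniformly continuous. Define
\[
r_K(R)=\sup_\iota\big\langle\,\beta(\iota)\,\mathbf 1\{\bar\iota>R\}\,\big\rangle. \tag{4}
\]

## III. CONSTRUCTION OF THE DENOISER

The denoiser first estimates how informative each window is. Where the information per pixel is below \(R\), it uses a learned window rule. Elsewhere it uses a locally tuned symbol rule.

Fix \(0<\varepsilon<R/3\) and \(\eta>0\). All \(o(\cdot)\) and \(O(\cdot)\) terms are uniform in \(\mathbf x\) and in the pixel, but may depend on \(\varepsilon\) and \(\eta\). Distances are in the supremum norm.

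### III-A. Local Statistics

Partition \(\mathbb Z^d\) by a regular grid into cubic *cells* of side \(s=\lfloor\sqrt\ell\rfloor\). Let \(i^*\) be the lowest corner of the cell containing \(i\). Put \(\rho=\lceil\ell\max_{z\in K}\|z\|\rceil+2s\). Let \(U\) be the union of the cells whose pixels are all at distance greater than \(\rho\) from \(\mathbb Z^d\setminus V\). Then \(U\subset V^\circ\) and \(|V\setminus U|=o(n)\).

If the cell of \(j\) lies in \(V\), let \(P_j\) be the empirical distribution of \(\mathbf x\) on that cell. For \(i\in U\) set
\[
J_i=\frac1m\sum_{w\in W}I(P_{i^*+w}),
\]
which is constant on cells. Define a profile of period \(N/\ell\) by \(\iota_{\mathbf x}(t)=I(P_{\lfloor\ell t\rfloor})\) on \([0,N/\ell)^d\), with value zero on incomplete cells.

Since \(K\) is convex, only \(O(s\ell^{d-1})=o(\ell^d)\) lattice points lie within distance \(2s\) of the boundary of any translate of \(\ell K\). Hence \(m\sim\ell^d\), and all but \(o(m)\) pixels of a window lie in cells that it contains entirely. For the same reason, if \(\lfloor\ell t\rfloor=i\in U\), then
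\[
J_i=\frac1m\sum_{w\in W}I(P_{i+w})+o(1)=\bar\iota_{\mathbf x}(t)+o(1). \tag{5}
\]

Take \(\mathcal H,\mathcal Q,\Phi\) from Lemma 1 at accuracy \(\eta\). Let \(\phi_h,\phi_Q\in\Phi\) correspond to \(\psi_h,\psi_Q\). For a pixel \(j\) in a cell \(\mathsf c\subset V\), define
\[
\hat I_j=\min_{Q\in\mathcal Q}s^{-d}\sum_{k\in\mathsf c}\phi_Q(Y_k),\qquad
\hat h_j=\arg\min_{h\in\mathcal H}s^{-d}\sum_{k\in\mathsf c}\phi_h(Y_k).
\]
These averages, and the average losses of the rules in \(\mathcal H\) on \(\mathsf c\), form a fixed finite collection of averages of bounded independent variables. Their largest deviation from their means has expectation \(o(1)\). Lemma 1 therefore gives
\[
E|\hat I_j-I(P_j)|\le2\eta+o(1), \tag{6}
\]
\[
E\,s^{-d}\sum_{k\in\mathsf c}\Lambda\big(x_k,\hat h_j(Y_k)\big)\le B(P_j)+3\eta+o(1). \tag{7}
\]
Put \(\hat J_i=\frac1m\sum_{w\in W}\hat I_{i^*+w}\). By (6), \(E|\hat J_i-J_i|\le2\eta+o(1)\).

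### III-B. A Small Family of Window Rules

*Lemma 2:* There are \(\alpha>0\) and sets \(\mathcal G_n\) of window rules, not depending on \(\mathbf x\), with \(\log|\mathcal G_n|\le n^{1-\alpha}\) for large \(n\) and with the following property. For every \(\mathbf x\) and every \(S\subset\{i\in U:J_i\le R-\varepsilon\}\), some \(g\in\mathcal G_n\) satisfies
\[
\frac1n\sum_{i\in S}E\,\Lambda\big(x_i,g(Y_{i+W})\big)\le D_W(\mathbf x)+\eta+o(1).
\]

*Proof:* Let \(F_i(y)=\prod_{w\in W}f_{x_{i+w}}(y_w)\) be the density of \(Y_{i+W}\). We first compare all the \(F_i\), \(i\in S\), with one reference density.

Take a set \(\mathcal Q'\) from Lemma 1(ii) at accuracy \(\varepsilon/4\). Consider the product densities \(\prod_wf_{Q_w}(y_w)\) in which \(Q_w\in\mathcal Q'\) and, for some \(i\in\mathbb Z^d\), \(Q_w\) depends only on the cell of \(i+w\). There are at most \(s^d|\mathcal Q'|^{O(m/s^d)}=e^{o(m)}\) of them. Let \(q\) be their average.

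For \(i\in S\), form such a product \(q_i\) by giving each cell the member of \(\mathcal Q'\) that is best in (3) for that cell's empirical distribution. By (5), the mean of \(\log(F_i/q_i)\) under \(F_i\) is
\[
\sum_w\psi_{Q_w}(x_{i+w})\le m\big(J_i+\varepsilon/4+o(1)\big)\le m\big(R-3\varepsilon/4+o(1)\big).
\]
Its variance is \(O(m)\) by Lemma 1(i). Put \(\Gamma=e^{m(R-\varepsilon/2)}\). Since \(q\ge e^{-o(m)}q_i\), Chebyshev's inequality gives
\[
\int F_i\,\mathbf 1\{F_i>\Gamma q\}=O(1/m),\qquad i\in S. \tag{8}
\]

Choose a finite grid \(\mathcal A\subset[a,b]\) such that rounding a reconstruction to \(\mathcal A\) changes the loss by at most \(\eta\). For \(z\in\mathcal A\) put
\[
G_z(y)=\frac1n\sum_{i\in S}\Lambda(x_i,z)F_i(y).
\]
The loss on \(S\) of an \(\mathcal A\)-valued rule \(g\) is \(\int G_{g(y)}(y)\,dy\). Because \(S\subset V^\circ\) and \(\Lambda\ge0\),
\[
\int\min_zG_z\le D_W(\mathbf x)+\eta. \tag{9}
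\]

We now subsample, as in [10]. Let \(M=\lceil e^{m(R-\varepsilon/4)}\rceil\), and draw \(i_1,\dots,i_M\) independently and uniformly from \(V\). Then
\[
\tilde G_z=\frac1M\sum_{k:\,i_k\in S}\Lambda(x_{i_k},z)F_{i_k}
\]
has mean \(G_z\). Split each \(F_i\) according to whether \(F_i>\Gamma q\). By (8), the parts where this holds contribute \(O(1/m)\) to \(E\|\tilde G_z-G_z\|_1\). The remaining part of \(\tilde G_z(y)\) has variance at most \((\Gamma/M)\,q(y)\,\frac1n\sum_{i\in S}F_i(y)\). Taking square roots, integrating and applying the Cauchy–Schwarz inequality gives
\[
E\|\tilde G_z-G_z\|_1\le O(1/m)+\sqrt{\Gamma/M}=o(1).
\]

Fix a sample for which \(\sum_z\|\tilde G_z-G_z\|_1=o(1)\). Round the clean values in the sampled windows to a grid in \([a,b]\) with \(O(m^2)\) points and mesh at most \(m^{-2}\). This changes each \(F_{i_k}\) by \(O(1/m)\) in \(L_1\), and each \(\Lambda(x_{i_k},z)\) by \(o(1)\). Call the resulting functions \(\hat G_z\), and let \(g(y)\) be the smallest minimizer of \(\hat G_z(y)\) over \(z\). Then
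\[
\int G_{g(y)}(y)\,dy\le\int\min_zG_z+2\sum_z\|\hat G_z-G_z\|_1,
\]
and (9) gives the stated bound.

The rule \(g\) is determined by a list of at most \(M\) rounded windows. Let \(\mathcal G_n\) consist of the rules obtained from all such lists. By (2),
\[
\log|\mathcal G_n|=O(Mm\log m)=n^{1-\varepsilon/(4R)+o(1)}.\qquad∎
\]

### III-C. Selection from the Noisy Data

For \(g\in\mathcal G_n\) and \(\tau\in\{R-2\varepsilon+k\varepsilon/n:1\le k\le n\}\), define a candidate denoiser by
\[
\hat X^{g,\tau}[i]=\begin{cases}g(Y_{i+W}),& i\in U,\ \hat J_i\le\tau,\\ \hat h_i(Y_i),& i\in U,\ \hat J_i>\tau,\\ a,& i\notin U.\end{cases}
\]
Its output at \(i\) depends only on pixels within distance \(\rho\) of \(i\).

We estimate the loss of a candidate as follows. With all \(y_j\), \(j\ne i\), held fixed, its output at \(i\) is a symbol rule \(h\) applied to \(y_i\). Let \(\phi_{i,\mathbf y}\) be the first member of \(\Phi\) that approximates \(\psi_h\) as in Lemma 1(iii). This choice does not depend on \(y_i\). It is measurable, since the supremum in that lemma can be taken over rational \(x\). Put
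\[
\hat L=\frac1n\sum_{i\in V}\phi_{i,\mathbf Y}(Y_i).
\]
The final denoiser \(\hat X^*\) applies a candidate with the smallest \(\hat L\).

*Lemma 3:* Uniformly in \(\mathbf x\), \(EL_{\hat X^*}\le\min_{g,\tau}EL_{\hat X^{g,\tau}}+2\eta+o(1)\).

*Proof:* Conditioning the \(i\)-th term on \((Y_j)_{j\ne i}\) shows that \(|E\hat L-EL|\le\eta\) for each candidate. Changing one noisy pixel changes \(L\) and \(\hat L\) by \(O(\rho^d/n)=O(m/n)\). By the bounded differences inequality [13], each deviates from its mean by more than \(t\) with probability at most \(2e^{-c'nt^2/m^2}\), for some \(c'>0\).

Let \(Z\) be the maximum over candidates of \(|L-EL|+|\hat L-E\hat L|\). A union bound gives
\[
EZ=O\Big(m\sqrt{\log(n|\mathcal G_n|)/n}\Big)=o(1).
\]
The selected candidate has loss at most \(\min\hat L+\eta+Z\). Taking expectations proves the lemma. ∎

## IV. ASYMPTOTIC OPTIMALITY

*Theorem 1:* Assume A1–A3. For every shape \(K\), if (2) holds with \(R\ne C\), then
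\[
\lim_{n\to\infty}\mathrm{Reg}_n=r_K(R).
\]

For \(R>C\) the indicator in (4) vanishes and the limit is zero. Our interest is in \(R<C\).

*Proof of the upper bound:* Fix \(\mathbf x\). Call \(i\in U\) *misclassified* if exactly one of \(\hat J_i\le\tau\) and \(J_i\le\tau\) holds. This happens for at most a fraction \(|\hat J_i-J_i|/\varepsilon+1/n\) of the thresholds. So for some deterministic \(\tau\), the expected number of misclassified pixels is at most \(n(2\eta/\varepsilon+o(1))\).

For this \(\tau\) let \(S=\{i\in U:J_i\le\tau\}\), and take \(g\) from Lemma 2. The set \(U\setminus S\) is a union of cells, so (7) applies to it. Each misclassified pixel costs at most one more unit of loss. Hence
\[
EL_{\hat X^{g,\tau}}\le D_W(\mathbf x)+\frac1n\sum_{i\in U\setminus S}B(P_i)+4\eta+\frac{2\eta}{\varepsilon}+o(1).
\]

If \(\lfloor\ell t\rfloor=i\in U\setminus S\), then \(B(P_i)\le\beta(\iota_{\mathbf x}(t))\). For large \(n\), (5) also gives \(\bar\iota_{\mathbf x}(t)>R-3\varepsilon\). The normalized sum above is therefore at most \(r_K(R-3\varepsilon)\). Applying Lemma 3 and letting \(\eta\to0\), we obtain
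\[
\limsup\mathrm{Reg}_n\le r_K(R-3\varepsilon).
\]

If \(R>C\), the right side is zero for small \(\varepsilon\). If \(R<C\), put \(\delta=3\varepsilon/(C-R+3\varepsilon)\), and replace any profile \(\iota\) by \(\iota'=(1-\delta)\iota+\delta C\). Then \(\bar\iota>R-3\varepsilon\) implies \(\bar\iota'>R\), and concavity gives \(\beta(\iota')\ge(1-\delta)\beta(\iota)\). Thus \(r_K(R-3\varepsilon)\le r_K(R)/(1-\delta)\). Let \(\varepsilon\to0\).

*Proof of the lower bound:* Any profile is an \(L_1\) limit, over a period, of profiles that are constant on the cubes of a grid. Along such a sequence \(\bar\iota\) converges uniformly and \(\beta(\iota)\) converges in \(L_1\). Since the inequality in (4) is strict, these step profiles give the same supremum. Fix one, and fix \(\varepsilon>0\).

For each of the finitely many values \(v\) of \(\iota\), choose \(P^v\) with \(I(P^v)\ge v\) and \(B(P^v)=\beta(v)\). Draw independent clean pixels \(X_i\sim\pi_i\), where \(\pi_i=P^{\iota(i/\ell)}\). By independence, every denoiser satisfies
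\[
EL_{\hat X}\ge\frac1n\sum_{i\in V}B(\pi_i). \tag{10}
\]

We build the genie's rule in two steps. The first is a default rule \(g_0\). It looks at the subwindow \(W'=\sqrt\ell K\cap\mathbb Z^d\subset W\) and picks, by maximum likelihood, one of the finitely many densities \(f_{P^v}\). It then applies to \(y_0\) a symbol rule that is within \(\varepsilon\) of optimal for the chosen law.

For all but \(o(n)\) pixels \(i\), the prior is constant on \(i+W'\). At these pixels the choice is correct with probability \(1-o(1)\), by A2 and the law of large numbers. So at these pixels
\[
E\,\Lambda\big(X_i,g_0(Y_{i+W})\big)\le B(\pi_i)+\varepsilon+o(1). \tag{11}
\]

The second step is a threshold decoder for the position. For \(j\in V^\circ\) put
\[
T_j(y)=\prod_{w\in W}\frac{f_{X_{j+w}}(y_w)}{f_{\pi_{j+w}}(y_w)},
\]
and say that \(j\) *matches* \(y\) if \(T_j(y)>mn\). Let \(g_{\mathbf X}(y)=X_j\) if \(j\) is the only match, and let \(g_{\mathbf X}(y)=g_0(y)\) otherwise. For each fixed \(\mathbf X\) this is a window rule.

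We claim that \(E\,T_j(Y_{i+W})=1\) for \(j\ne i\), even when the two windows overlap. With \(e=j-i\),
\[
T_j(Y_{i+W})=\prod_{k\in i+W}\frac{f_{X_{k+e}}(Y_k)}{f_{\pi_{k+e}}(Y_k)}.
\]
Choose \(k\) in the index set with the largest inner product \(k\cdot e\). Then \(k+e\) is outside the index set, so \(X_{k+e}\) is independent of all the other variables in the product. Integrating it out replaces its factor by one. Repeating this on the remaining indices proves the claim. By Markov's inequality and a union bound, the probability that some \(j\ne i\) matches \(Y_{i+W}\) is at most \(1/m\).

On the other hand, \(\log T_i(Y_{i+W})\) has variance \(O(m)\) and mean
\[
\sum_{w\in W}I(\pi_{i+w})\ge m\big(\bar\iota(i/\ell)-o(1)\big).
\]
Let \(S'=\{i\in V^\circ:\bar\iota(i/\ell)>R+\varepsilon\}\). Since \(\log(mn)=m(R+o(1))\), each \(i\in S'\) matches its own window with probability \(1-o(1)\).

When there is no false match, \(g_{\mathbf X}\) returns either \(X_i\), at zero loss, or the output of \(g_0\). With (11) this gives
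\[
E\,D_W(\mathbf X)\le\frac1n\sum_{i\in V\setminus S'}B(\pi_i)+\varepsilon+o(1).
\]
Subtract this from (10). Because \(\iota\) is a step function, \(\bar\iota\) is uniformly continuous and \(N/\ell\to\infty\),
\[
\liminf\mathrm{Reg}_n\ge\liminf\frac1n\sum_{i\in S'}\beta(\iota(i/\ell))-\varepsilon\ge\big\langle\beta(\iota)\mathbf 1\{\bar\iota>R+2\varepsilon\}\big\rangle-\varepsilon.
\]
Let \(\varepsilon\to0\) and take the supremum over \(\iota\). ∎

We record two facts for \(0<R<C\). Constant profiles decreasing to \(R\) give
\[
r_K(R)\ge\beta(R). \tag{12}
\]
By Jensen's inequality, every profile satisfies
\[
\int_{t+K}\beta(\iota)\le\beta(R)\qquad\text{whenever }\bar\iota(t)\ge R. \tag{13}
\]

## V. APPLICATION TO SEQUENCES

For \(d=1\), the shape \([-\frac12,\frac12]\) gives the \(2k+1\) window of [1]. The shape \([-1,0]\) restricts the genie to present and past samples, while the universal denoiser still sees the whole sequence.

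*Theorem 2:* Assume A1–A3, and let \(d=1\) and \(0<R<C\).

(a) If \(K=[-1,0]\), then \(r_K(R)=\beta(R)\).

(b) If \(K=[-\frac12,\frac12]\), then \(r_K(R)\) equals (1).

Part (b) bounds a global mean using a local constraint that holds only on part of the line. Discrete problems of this type, for two-colored rings, were studied in [14], [15].

*Proof of (a):* Let \(A=\{\bar\iota\ge R\}\), a closed set. Let \(t_1\) be the largest point of \(A\cap[0,L]\), and let \(t_{k+1}\) be the largest point of \(A\cap[0,t_k-1]\), for as long as these exist. The intervals \([t_k-1,t_k]\) cover \(A\cap[0,L]\), and there are at most \(L+1\) of them. By (13),
\[
\int_{A\cap[0,L]}\beta(\iota)\le(L+1)\beta(R).
\]
Divide by \(L\), let \(L\to\infty\), and use (12).

*Proof of (b):* By the definition of \(\beta\), expression (1) equals
\[
r^*=\max\left\{\beta(R),\ \max_{0\le v\le C}\frac{2(C-R)\beta(v)}{2(C-R)+C-v}\right\}. \tag{14}
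\]

*Lower bound.* Fix \(v<C\) and \(0<\lambda<(C-R)/(C-v)\). Let \(\iota=v\) on blocks of length \(\lambda\), separated by intervals of length \(\frac12\) on which \(\iota=C\). A window centered in a block meets the other blocks in a null set, so there \(\bar\iota\ge C-\lambda(C-v)>R\). Hence
\[
r_K(R)\ge\frac{\lambda\,\beta(v)}{\lambda+1/2}.
\]
Letting \(\lambda\) increase to its bound gives the term indexed by \(v\) in (14). The term \(v=C\) equals \(\beta(C)\le\beta(R)\). With (12), we get \(r_K(R)\ge r^*\).

*Upper bound: reduction.* If \(r^*=0\), then \(\beta\equiv0\) and there is nothing to prove. Otherwise, for a profile of period \(T\), put
\[
u=\frac{C-\iota}{C-R},\qquad \gamma(u)=\frac{\beta\big(C-(C-R)u\big)}{r^*}.
\]
The function \(\gamma\) is nonnegative, nondecreasing and concave. By (14), \(\gamma(1)\le1\) and \(\gamma(u)\le1+u/2\). The point \(1\) is interior to the domain of \(\gamma\), and a supporting line there has slope \(\mu\) with \(0\le\mu\le\gamma(1)-\gamma(0)\le1\). Thus
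\[
\gamma(u)\le\min\{1-\mu+\mu u,\ 1+u/2\}. \tag{15}
\]

Let \(A=\{\bar u\le1\}\), a closed periodic set containing \(\{\bar\iota>R\}\). It suffices to show that \(\langle\gamma(u)\mathbf 1_A\rangle\le1\). Keep \(A\) fixed and reset \(u\) to zero off \(A\). We still have \(\bar u\le1\) on \(A\).

Define
\[
\sigma=\big(1-\mu+\mu u-\gamma(u)\big)\mathbf 1_A,\qquad p=1-\langle\mathbf 1_A\rangle,\qquad \xi=\langle u\rangle-1.
\]
By (15), at every point of the line,
\[
\sigma\ge0,\qquad 2\sigma\ge(2\mu-1)u-2\mu. \tag{16}
\]
Since \(\langle\gamma(u)\mathbf 1_A\rangle=1+\mu\xi-(1-\mu)p-\langle\sigma\rangle\), we must prove
\[
\mu\xi\le(1-\mu)p+\langle\sigma\rangle. \tag{17}
\]
We may assume \(\xi>0\). In particular \(A\) is nonempty.

*Upper bound: a running maximum.* Let
\[
\Sigma(t)=\int_0^t\big[u(z)+u(z+\tfrac12)-2\big]dz,\qquad \Sigma^*(t)=\max_{z\le t}\Sigma(z).
\]
We have \(\Sigma(t+T)=\Sigma(t)+2\xi T\). So \(\Sigma^*\) is finite, and it also rises by \(2\xi T\) per period. For \(t\in A\),
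\[
\Sigma(t)-\Sigma(t-\tfrac12)=\bar u(t)-1\le0. \tag{18}
\]
Hence \(\Sigma\) never reaches a level for the first time at a point of \(A\).

Call the components of the complement of \(A\) *gaps*. For a gap \((t_1,t_2)\), let \(\zeta=\Sigma^*(t_2)-\Sigma^*(t_1)\). Every level is first reached in a gap. So over one period starting at a point of \(A\),
\[
2\xi T\le\sum_{\text{gaps}}\zeta. \tag{19}
\]

We claim that each gap satisfies
\[
\mu\zeta\le2(1-\mu)(t_2-t_1)+2\int_{t_1}^{t_2}\sigma(z+\tfrac12)\,dz. \tag{20}
\]
Assume \(\zeta>0\), and choose \(t\in(t_1,t_2]\) with \(\Sigma(t)=\Sigma^*(t_2)\). Put \(w=\int_{t_1}^tu(z+\frac12)\,dz\). Since \(u=0\) on the gap,
\[
\zeta\le\Sigma(t)-\Sigma(t_1)=w-2(t-t_1). \tag{21}
\]
We also have
\[
\zeta\le2(t_2-t), \tag{22}
\]
as the following two cases show.

- If \(t_2-t_1\le\frac12\), then (18) gives \(\Sigma(t_2)\le\Sigma(t_2-\frac12)\le\Sigma^*(t_1)\). Now (22) follows because \(\Sigma'\ge-2\).
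- If \(t_2-t_1>\frac12\), then \(w\le\int_{t_2}^{t_2+1/2}u\le\bar u(t_2)\le1<2(t_2-t_1)\). Now (22) follows from (21).

If \(\mu\le\frac12\), then (22) implies (20) directly. If \(\mu>\frac12\), add \(2\mu-1\) times (21) to \(1-\mu\) times (22). This gives
\[
\mu\zeta\le2(1-\mu)(t_2-t_1)+\big[(2\mu-1)w-2\mu(t-t_1)\big].
\]
By (16), the bracket is at most \(2\int_{t_1}^{t_2}\sigma(z+\frac12)\,dz\). This proves (20).

Summing (20) over the gaps in a period and using (19) gives (17). ∎

## VI. APPLICATION TO IMAGES AND SPECKLE

Let \(\Delta(K)\) be the translative packing density of \(K\) [16]. It is the limit, as \(L\to\infty\), of the largest fraction of \([0,L]^d\) that can be filled by translates of \(K\) with disjoint interiors. It does not change when \(K\) is rescaled.

*Theorem 3:* Assume A1–A3, \(K=-K\) and \(0<R<C\). Then
\[
\beta(R)\le r_K(R)\le2^d\Delta(K)\,\beta(R).
\]

*Proof:* The lower bound is (12). For the upper bound let \(A=\{\bar\iota>R\}\). Choose a maximal family \(t_1,\dots,t_p\) in \(A\cap[0,L]^d\) with \(t_j-t_k\notin K\) for \(j\ne k\).

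The sets \(t_k+\frac12K\) are disjoint, have volume \(2^{-d}\), and lie in a cube of side \(L+O(1)\). So \(p\le(2^d\Delta(K)+o(1))L^d\). By maximality, the sets \(t_k+K\) cover \(A\cap[0,L]^d\). By (13),
\[
\int_{A\cap[0,L]^d}\beta(\iota)\le p\,\beta(R).
\]
Divide by \(L^d\) and let \(L\to\infty\). ∎

Now take Rayleigh speckle with squared error:
\[
f_x(y)=\frac y{x^2}e^{-y^2/(2x^2)},\quad y>0,\ x\in[a,1],\qquad \Lambda(x,\hat x)=(x-\hat x)^2, \tag{23}
\]
where \(0<a<1\). Assumption A1 holds with \(H(y)=2/a+y^2/a^3\). Assumption A2 follows from uniqueness of Laplace transforms, because \(\Pr(Y>y)=\int e^{-y^2/(2x^2)}dP(x)\). The quantities \(C\), \(\beta\) and \(r_K\) now depend on \(a\).

*Theorem 4:* For the model (23), let \(K=-K\), \(0<\theta<1\) and \(R=(1-\theta)C\). Then \(r_K(R)/\beta(R)\) has a limit as \(a\to0\), and
\[
\frac{2^d\Delta(K)}{(1+2\theta^{1/d})^d}\le\lim_{a\to0}\frac{r_K(R)}{\beta(R)}\le2^d\Delta(K). \tag{24}
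\]
Consequently the constant in Theorem 3 is best possible for every symmetric shape. For two symmetric shapes \(K,K'\) in \(\mathbb R^d\),
\[
\lim_{\theta\to0}\lim_{a\to0}\frac{r_K(R)}{r_{K'}(R)}=\frac{\Delta(K)}{\Delta(K')}.
\]

*Proof:* For small \(a\), the dark pixels carry nearly all the information and the bright pixels nearly all the loss. We make this precise by showing that, as \(a\to0\),
\[
\beta\big((1-u)C\big)=u\,\beta(0)+o(1)\qquad\text{uniformly in }u\in[0,1]. \tag{25}
\]
Concavity gives \(\beta((1-u)C)\ge u\beta(0)\), so only the upper bound needs proof.

Write \(Y=XZ\), with \(Z\) standard Rayleigh. Taking \(\log X\) uniform on \([\log a,0]\) shows that \(C\) is at least \(\log\log(1/a)\) minus the differential entropy of \(\log Z\). So \(C\to\infty\).

Fix \(\delta\in(0,1)\), let \(a<\delta\), and let \(C_\delta\) be the capacity for inputs in \([\delta,1]\). Suppose \(I(P)\ge(1-u)C\), and put \(p=P([\delta,1])\). Conditioning on whether \(X\ge\delta\) gives
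\[
I(P)\le\log2+pC_\delta+(1-p)C,
\qquad\text{so}\qquad
p\le u+\frac{\log2+C_\delta}{C}.
\]

Let \(h\) be the posterior mean for \(P\) conditioned on \([\delta,1]\), or any rule if \(p=0\). Let \(h'(y)=a\) for \(y\le\sqrt\delta\), and \(h'(y)=h(y)\) otherwise. For \(x\ge\delta\),
\[
\psi_{h'}(x)\le\psi_h(x)+x^2\big(1-e^{-\delta/(2x^2)}\big)\le\psi_h(x)+\delta/2.
\]
For \(x<\delta\),
\[
\psi_{h'}(x)\le\delta^2+e^{-1/(2\delta)}\le3\delta.
\]
Hence \(B(P)\le p\,\beta(0)+3\delta\). Letting \(a\to0\) and then \(\delta\to0\) proves (25).

For \(a\le\frac12\), \(\beta(0)\) is at least the Bayes loss of the uniform law on \(\{\frac12,1\}\), which is a positive constant. Substituting \(\iota=(1-u)C\) in (4) and using (25), we get
\[
\lim_{a\to0}\frac{r_K(R)}{\beta(R)}=\frac1\theta\sup_u\big\langle u\,\mathbf 1\{\bar u<\theta\}\big\rangle, \tag{26}
\]
where \(u\) ranges over periodic measurable functions with values in \([0,1]\). So the limit exists, and Theorem 3 gives the upper bound in (24).

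For the lower bound, fix \(0<\kappa<\theta^{1/d}\) and \(\varepsilon>0\). Repeating a good packing of a large cube gives a periodic packing by translates \(t_k+(\frac12+\kappa)K\) with density at least \(\Delta(K)-\varepsilon\). Let \(u\) be the indicator of the union of the spots \(t_k+\kappa K\).

If \(t\) lies in the \(k\)-th spot, then \(t+K\subset t_k+(1+\kappa)K\). For \(j\ne k\), the difference \(t_j-t_k\) is not interior to \((1+2\kappa)K\). So \(t+K\) meets the other spots in a null set, and \(\bar u(t)\le\kappa^d<\theta\). The supremum in (26) is therefore at least
\[
\langle u\rangle\ge(\Delta(K)-\varepsilon)\frac{\kappa^d}{(\frac12+\kappa)^d}.
\]
Let \(\varepsilon\to0\) and \(\kappa\to\theta^{1/d}\) to obtain (24). The remaining assertions follow on letting \(\theta\to0\). ∎

For two-sided windows on sequences, (14) and (25) show that the limit in (24) is exactly \(\max\{1,\,2/(1+2\theta)\}\). For small \(a\), the second term of (1) is therefore strictly the larger when \(\theta<\frac12\), and the first is strictly the larger when \(\theta>\frac12\). Neither term can be dropped.

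Table I lists the constants for common windows. It uses the packing densities \(\pi/\sqrt{12}\) of the disc [16] and \(\pi/\sqrt{18}\) of the ball [17].

**Table I.** The value of \(\lim_{\theta\to0}\lim_{a\to0}r_K(R)/\beta(R)\) for the model (23).

| Dimension | Window | Value |
|---|---|---|
| 1 | one-sided interval | 1 |
| 1 | centered interval | 2 |
| 2 | disc | \(2\pi/\sqrt3\approx3.628\) |
| 2 | square or regular hexagon | 4 |
| 3 | ball | \(8\pi/\sqrt{18}\approx5.924\) |
| 3 | cube | 8 |

In this limit, an image with a square context has twice the regret of a sequence with a centered window and the same \(n\) and \(m\). No symmetric convex planar context is harder to compete with than the square. Finding the easiest one is Reinhardt's problem on the worst-packing symmetric convex disc. The preprint [18] presents a proof that its solution is the smoothed octagon; none of our results depends on this.

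## VII. CONCLUSION

Under A1–A3, we have determined the limiting minimax regret against convex windows of logarithmic size, except at the single value \(R=C\). For sequences with one-sided or centered windows the regret has a closed form. In higher dimensions it can depend on the shape of the context. By Theorem 4, evaluating it for round windows in every dimension would determine the sphere-packing density in every dimension.

The results are statements about limits. The denoiser of Section III searches a very large family and is not proposed as a practical algorithm. Theorem 4 is an iterated limit and does not estimate the effect of shape at the dynamic range of ordinary images. Whether an efficient scheme attains (4) is left open.
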